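# A Short Convergence Proof for a Simple Self-Adaptive Evolutionary Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeLaurentis, Ferguson and Hart studied a self-adaptive $(1,\lambda)$ evolution strategy whose step length is multiplied at random by $\gamma$, $1$ or $1/\gamma$, where $1/2<\gamma<1$. Their main theorem states that, for large $\lambda$, it converges almost surely on every symmetric, strictly unimodal function of one variable. We give a short and self-contained proof. The best possible mutation shrinks the quantity $\sigma+(1-\gamma)x^2/\sigma$ by a fixed factor, and no mutation more than quadruples it. The theorem follows by taking expectations. The proof also gives a geometric rate and an explicit sufficient value of $\lambda$, and it does not use their technical assumption on the mutation probabilities.

## 1 INTRODUCTION

A self-adaptive evolution strategy (ES) mutates its step length along with its search point, but selects on the search point alone. A convergence proof must therefore explain why a parameter that is never evaluated takes useful values. DeLaurentis, Ferguson and Hart [6] isolated this question in a $(1,\lambda)$-ES with only six possible mutations. Their main result [6, Theorem 2] is almost sure convergence on symmetric, unimodal functions of one variable for all sufficiently large $\lambda$.

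The argument outlined in [6] has four stages:

1. A linear combination of the distance to the optimum and the step length is asserted to be a super-martingale.
2. The martingale convergence theorem gives this process a limit.
3. A separate result shows that the step length tends to zero.
4. A further result, under an extra inequality on the mutation probabilities, identifies the limit of the search point.

The proofs of stages 1, 3 and 4 are deferred to a longer report [7].

In this paper we replace these stages by a single contraction estimate. We use one nonlinear function that bounds both the distance and the step length, and we show that its expectation decays geometrically. There is then no limit to identify, and no martingale or Markov chain theory is needed. The complete proof is Section 3.2.

Section 4 comments on the population size, and Section 5 recovers the premature convergence theorem of [6]. Section 6 shows that the super-martingale lemma of [6] fails as printed, which is a further reason to have an independent proof.

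## 2 BACKGROUND

Beyer [4] analyzed self-adaptation through approximate models of its dynamics. The closest work to ours is the exact analysis in [6], which Hart and DeLaurentis [9] later applied to separable problems in several dimensions. We take from [6] the idea of following position and step length through one combined quantity. We have not had access to the report [7], so our comparisons refer to [6].

Stochastic Lyapunov functions were also applied to self-adaptation by Semenov and Terkel [12], and to a success-based rule by Correa, Wanner and Fonseca [5]. Auger [2] treated the self-adaptive $(1,\lambda)$-ES on the sphere function through drift conditions for the Markov chain $x_t/\sigma_t$. Auger and Hansen [3] developed the underlying use of scale invariance in general. For the $(1+1)$-ES, Akimoto, Auger and Glasmachers [1] used a potential that penalizes steps that are too short as well as steps that are too long.

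Our function is built on the same two principles, scale invariance and a two-sided penalty. The passage from a contraction in expectation to convergence is standard; see Rudolph [10] and the multiplicative drift method [8]. What we add is the particular function and the calculation in Lemma 1.

## 3 ANALYSIS OF THE DISCRETE ES

### 3.1 OVERVIEW

Fix $1/2<\gamma<1$ and positive probabilities $\nu_1,\nu_2,\nu_3$ with sum one. Figure 1 gives Algorithm A of [6].

> Start from $X_0=x_0\in\mathbf R$ and $\Sigma_0=\sigma_0>0$. For $t=0,1,2,\dots$:
>
> 1. For $i=1,\dots,\lambda$, draw $D_i\in\{\gamma,1,1/\gamma\}$ with probabilities $\nu_1,\nu_2,\nu_3$, and draw $B_i\in\{-1,1\}$ uniformly. All draws are independent.
> 2. Form the offspring $(X_t+B_iD_i\Sigma_t,\ D_i\Sigma_t)$, $i=1,\dots,\lambda$.
> 3. Let $(X_{t+1},\Sigma_{t+1})$ be an offspring whose first coordinate has the least value of $f$.

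*Figure 1: Algorithm A. Ties are broken by any fixed rule based on the offspring and their function values.*

As in [6], we place the optimum at the origin.

**Assumption 1** *The function $f:\mathbf R\to\mathbf R$ has its unique global minimum at $0$, satisfies $f(-x)=f(x)$, and is strictly increasing on $(0,\infty)$.*

Thus $f(x)<f(y)$ exactly when $|x|<|y|$. Continuity is not required.

The monotonicity in [6] has to be read as strict. To see this, let $f$ be constant away from $0$, let $\gamma$ and $\sigma_0$ be rational and $x_0$ irrational, and break ties by index. Selection then has no effect, and the step length diverges whenever $\nu_3>\nu_1$.

The *candidates* of a state $(x,\sigma)$ are its six possible offspring $(x',\sigma')=(x\pm d\sigma,\ d\sigma)$, with $d\in\{\gamma,1,1/\gamma\}$. A candidate is *best* if it minimizes $|x'|$ among the six. We write

$$
a=1-\gamma,\qquad \delta=\frac{a^4}{6},\qquad \nu=\min\{\nu_1,\nu_2,\nu_3\},
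$$

so that $0<a<1/2$, and we define

$$
V(x,\sigma)=\sigma+\frac{a\,x^2}{\sigma}.
$$

When the step is too long, the first term dominates and shortening the step lowers $V$. When the step is too short, the second term dominates and lengthening the step lowers $V$. By the inequality of arithmetic and geometric means, $V$ controls both coordinates:

$$
\sigma\le V(x,\sigma),\qquad 2\sqrt a\,|x|\le V(x,\sigma). \tag{1}
$$

### 3.2 ANALYSIS

We begin with a deterministic estimate.

**Lemma 1** *Let $1/2<\gamma<1$, and let $(x',\sigma')$ be a candidate of $(x,\sigma)$. Write $V=V(x,\sigma)$ and $V'=V(x',\sigma')$. Then $V'\le 4V$. If the candidate is best, then $V'\le(1-\delta)V$.*

**Proof.** We have $\sigma/2\le\sigma'\le2\sigma$ and $(x')^2\le 2x^2+2(\sigma')^2$. Hence

$$
V'\le(1+2a)\sigma'+\frac{2ax^2}{\sigma'}\le 4V .
$$

Now suppose that the candidate is best. Scaling $x$ and $\sigma$ by a common positive factor scales $V$ and $V'$ by that factor, so we may take $\sigma=1$. Put $u=|x|$. Then $|x'|=|u-d|$, where $d$ is a point of $\{\gamma,1,1/\gamma\}$ nearest to $u$, and

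$$
V=1+au^2,\qquad V'=d+\frac{a(u-d)^2}{d}.
$$

*Case $d=\gamma$.* Here $0\le u\le 1\le2\gamma$, so $(u-\gamma)^2\le\gamma^2$. Therefore

$$
V'\le\gamma(1+a)=1-a^2\le(1-a^2)V\le(1-\delta)V .
$$

*Case $d=1$.* Here $u$ lies between the midpoints $(1+\gamma)/2$ and $(1+\gamma)/(2\gamma)$. Thus $3/4\le u\le3/2$ and $V<3$, so

$$
V-V'=a(2u-1)\ge a/2\ge\delta V .
$$

*Case $d=1/\gamma$.* Here $u\ge(1+\gamma)/(2\gamma)>1$. This gives

$$
u-\frac1\gamma\ge-\frac{a}{2\gamma},\qquad \frac1\gamma\le\frac{4\gamma u^2}{(1+\gamma)^2},\qquad V\le\frac32u^2 .
$$

Expanding $V-V'$ and using these three bounds in turn, we obtain

$$
V-V'=a^2u^2+2a\Big(u-\frac1\gamma\Big)\ \ge\ a^2\Big(u^2-\frac1\gamma\Big)\ \ge\ \frac{a^4u^2}{(1+\gamma)^2}\ \ge\ \frac{a^4u^2}{4}\ \ge\ \delta V. \qquad\blacksquare
$$

A large population is very likely to contain a best candidate, and this gives the main result. Let $V_t=V(X_t,\Sigma_t)$, and set

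$$
\lambda_1=\frac{2}{\nu}\ln\frac{8}{\delta},\qquad \rho=1-\frac{\delta}{2}.
$$

**Theorem 1** *Let $1/2<\gamma<1$ and $\nu_1,\nu_2,\nu_3>0$, and let $f$ satisfy Assumption 1. For every $\lambda\ge\lambda_1$ and every initial state, $E(V_t)\le\rho^tV_0$ for all $t$, and*

$$
X_t\xrightarrow{a.s.}0,\qquad \Sigma_t\xrightarrow{a.s.}0 .
$$

*Moreover, for each $\theta\in(\rho,1)$, both $X_t$ and $\Sigma_t$ are almost surely $o(\theta^t)$.*

**Proof.** Condition on the run up to time $t$, and fix a best candidate of $(X_t,\Sigma_t)$. Each offspring equals it with probability at least $\nu/2$. The probability that all $\lambda$ offspring miss it is therefore at most

$$
(1-\nu/2)^\lambda\le e^{-\lambda\nu/2}\le\delta/8 .
$$

If some offspring equals it, then by Assumption 1 the selected offspring is a best candidate. By Lemma 1, the conditional expectation of $V_{t+1}$ is at most

$$
(1-\delta)V_t+\frac{\delta}{8}\cdot4V_t=\rho V_t .
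$$

Hence $E(V_t)\le\rho^tV_0$. For $\theta\in(\rho,1)$, the nonnegative series $\sum_t\theta^{-t}V_t$ thus has finite expectation. It converges almost surely, so its terms tend to zero. The remaining claims follow from (1). ∎

Theorem 1 contains Theorem 2 of [6], together with the convergence of the step length in Theorem 1 of [6], for all large $\lambda$. Assumption 2 of [6], an inequality relating $\nu_1$, $\nu_3$ and $\lambda$, was not used. The statement in [6] also asks that $\lambda_1$ be at least an earlier threshold $\lambda_0$. This imposes nothing, since our conclusion persists when $\lambda_1$ is increased.

## 4 PRACTICAL RELEVANCE

Theorem 2 of [6] asserts that a threshold exists without giving its value. Ours is

$$
\lambda_1=\frac{2}{\nu}\ln\frac{48}{(1-\gamma)^4},
$$

with constants chosen to keep the proof short. For $\gamma=0.55$ and equal probabilities, $\lambda\ge43$ suffices. Separately from their theorem, the authors of [6] searched numerically for admissible parameters with $\lambda\le5$. Our bound does not reach that range, and we make no claim about it.

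## 5 GLOBAL CONVERGENCE

Following Rudolph's work on premature convergence [11], Theorem 3 of [6] states that Algorithm A can miss the global minimizer $x=20$ of

$$
g(x)=\begin{cases}|x|,&x<10,\\ |x-20|-1,&x\ge10,\end{cases}
$$

when it starts suitably near $0$. The proof there uses the super-martingale lemma discussed in Section 6. Our estimates give the result for every initial state.

**Corollary 1** *Let $1/2<\gamma<1$, $\nu_1,\nu_2,\nu_3>0$ and $\lambda\ge\lambda_1$. From any initial state, Algorithm A applied to $g$ satisfies $P(X_t\to0)>0$.*

**Proof.** Let $c=5\sqrt a$. If $V(x,\sigma)<c$, then Lemma 1 and (1) place every candidate in $(-10,10)$, where $g(x)=|x|$.

Choose $n$ with $(1-\delta)^nV_0<(1-\rho)c$. With positive probability, in each of the first $n$ iterations all offspring equal one best candidate. (Here "best" still means nearest to $0$.) On this event selection plays no role, and Lemma 1 gives $V_n<(1-\rho)c$.

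From such a state, run the algorithm on $|x|$ and on $g$ with the same random draws. For the run on $|x|$, Theorem 1 gives $E\big(\sum_{t\ge n}V_t\big)<c$. Hence $\sum_{t\ge n}V_t<c$ with positive probability. On that event $V_t<c$ for every $t\ge n$, so the two runs coincide by induction. Also $V_t\to0$, and therefore $X_t\to0$. ∎

## 6 DISCUSSION

The analysis in [6] is based on the linear quantity

$$
Z_t=|X_t|+W_\gamma\Sigma_t,\qquad W_\gamma=\frac{3\gamma+1}{4(1-\gamma)}.
$$

Lemma 1 of [6] asserts that $Z_t$ does not increase in conditional expectation once $\lambda$ is large. With this weight, the assertion is false.

Take $\gamma=3/5$, so that $W_\gamma=7/4$, and start from $(x_0,\sigma_0)=(7/5,\,1)$. Then $Z_0=189/60$. The unique best candidate is $(-4/15,\,5/3)$, at which $Z$ equals $191/60$. For any fixed positive $\nu_1,\nu_2,\nu_3$, this candidate is selected with probability tending to one as $\lambda\to\infty$. Thus $E(Z_1)>Z_0$ for all large $\lambda$. This example concerns only the lemma as printed in [6]. The convergence theorem itself is true, by Theorem 1.

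In the example, $Z$ rises because it charges for a longer step and gives no credit for it. The term $ax^2/\sigma$ in $V$ supplies that credit. It also makes the decrease proportional to $V$ in every state, which is why the position and the step length need no separate treatment.

Our proof uses symmetry to identify the fittest candidate with the one nearest to the optimum, and it uses a large population to find that candidate. Asymmetric functions, higher dimensions and small populations would each require a further argument.

## References

[1] Y. Akimoto, A. Auger, and T. Glasmachers, *Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule*, in Proc. GECCO, 2018. arXiv:1802.03209.

[2] A. Auger, *Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains*, Theoretical Computer Science, 334 (2005), pp. 35–69.

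[3] A. Auger and N. Hansen, *Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains*, arXiv:1310.7697.

[4] H.-G. Beyer, *Toward a theory of evolution strategies: Self-adaptation*, Evolutionary Computation, 3 (1995), pp. 311–347.

[5] C. R. Correa, E. F. Wanner, and C. M. Fonseca, *Lyapunov design of a simple step-size adaptation strategy based on success*, in Parallel Problem Solving from Nature XIV, Springer, 2016, pp. 101–110.

[6] J. DeLaurentis, L. Ferguson, and W. E. Hart, *On the convergence properties of a simple self-adaptive evolutionary algorithm*, in Proc. GECCO, 2002.

[7] J. DeLaurentis, L. Ferguson, and W. E. Hart, *On the convergence of an implicitly self-adaptive evolutionary algorithm: Symmetric, unimodal problems*, 2002. Cited in [6] as submitted.

[8] B. Doerr, D. Johannsen, and C. Winzen, *Multiplicative drift analysis*, Algorithmica, 64 (2012), pp. 673–697.

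[9] W. E. Hart and J. M. DeLaurentis, *Convergence of a discretized self-adaptive evolutionary algorithm on multi-dimensional problems*, Sandia National Laboratories, 2003. OSTI ID 1005077.

[10] G. Rudolph, *Convergence of non-elitist strategies*, in Proc. First IEEE Conf. on Evolutionary Computation, vol. 1, 1994, pp. 63–66.

[11] G. Rudolph, *Self-adaptive mutations may lead to premature convergence*, IEEE Trans. Evolutionary Computation, 5 (2001), pp. 410–414.

[12] M. A. Semenov and D. A. Terkel, *Analysis of convergence of an evolutionary algorithm with self-adaptation using a stochastic Lyapunov function*, Evolutionary Computation, 11 (2003), pp. 363–379.
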